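# A transient perceptron learning algorithm for cellular neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The Recurrent Perceptron Learning Algorithm (RPLA) is known to find the templates of a Cellular Neural Network (CNN) when a solution exists, the learning rate is small and further conditions hold. It is shown that these conditions cannot simply be deleted: for every initial weight vector there is a solvable training set on which all error-driven rules fail. A randomised variant of the RPLA, which also corrects errors in the transient, is then introduced. For every constant learning rate it stops at a solution with probability one, provided that a cascade solution exists, that is, one whose cells can be forced to their targets in some order. The order need not be known. If exploratory steps are mixed in with any positive probability, the existence of a solution is the only condition. Solutions are required throughout to have strictly saturated steady states. For the RPLA with an additive bipolarity correction and rational inputs, a necessary and sufficient condition is given for convergence under all choices of initial states. A deterministic variant learns hole filling within a number of steps that is quadratic in the number of pixels per image and independent of the number of images.

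**Key words** Cellular neural networks · Template learning · Perceptron convergence · Hole filling

## 1 Introduction

In the CNN of Chua and Yang (1988), the cells of a rectangular array obey

$$
\dot x_{i,j}=-Ax_{i,j}+\sum_{k,l\in\{-1,0,1\}}\big(w_{k,l}\,y_{i+k,j+l}+z_{k,l}\,u_{i+k,j+l}\big)+I, \tag{1}
$$

$$
y_{i,j}=\tfrac12\big(|x_{i,j}+1|-|x_{i,j}-1|\big). \tag{2}
$$

Here $A>0$ is fixed, $x_{i,j}$ is a state, $y_{i,j}$ an output and $u_{i,j}\in[-1,1]$ a constant input. Signals outside the array are taken to be zero. Symmetric templates, with $w_{k,l}=w_{-k,-l}$ and $z_{k,l}=z_{-k,-l}$, are described by

$$
w=[a_1\ a_2\ a_3\ a_4\ a_5\ b_1\ b_2\ b_3\ b_4\ b_5\ I]^T .
$$

The $a$'s are feedback coefficients and the $b$'s are input coefficients. Indices 1 and 3 refer to the diagonal neighbours, 2 to the vertical ones, 4 to the horizontal ones and 5 to the cell itself. In global learning (Nossek 1996), $w$ must lead the network from given initial states, under given inputs, to given steady-state outputs. No intermediate states are supplied.

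Making the desired outputs equilibria is a problem of linear inequalities. It is solved by relaxation in Zou et al. (1990) and by perceptron training in Liu and Lu (1997), but this does not decide which equilibrium is reached. Analytic design methods (Chua and Thiran 1991; Hänggi and Moschytz 1999) control the transient by means of local rules supplied by the designer. Genetic search is applied to global learning in Kozek et al. (1993), and the discrete-time problem is treated as combinatorial optimization in Magnussen et al. (1993). Recent work on threshold networks learns from one-step transitions (Qiu et al. 2024) or from prescribed fixed points (Ruz 2026).

The perceptron convergence theorem (Novikoff 1962) has been extended to inexact search (Collins and Roark 2004; Huang et al. 2012) and to convex inequalities (Bauschke and Tung 2026). These extensions require every correction to come from an inequality that one fixed solution satisfies. In global learning such inequalities are generally not known, since a wrong cell may merely be waiting for a neighbour.

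The RPLA (Güzeliş and Karamahmut 1994) makes a perceptron correction at each cell whose steady-state output is wrong. Güzeliş et al. (1999) show that it reaches a solution in finitely many steps if a solution exists, the constant learning rate is sufficiently small, and the additional conditions of their Theorem 3 hold. The comparison made here is with this statement as announced in their introduction. Their additional conditions are neither used nor compared with the conditions below.

The main result of the present paper, Theorem 3 below, concerns a variant of the RPLA called the Transient Perceptron Learning Algorithm (TPLA). With occasional exploratory steps, the TPLA stops with probability one whenever a strictly saturated solution exists, with no further condition and no restriction on the learning rate. Without exploratory steps it does so whenever a cascade solution exists. Cascade solutions include all uncoupled solutions, and all solutions with nonnegative feedback when each sample has a uniform bipolar initial output. Symmetry of the templates is not needed.

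A change of algorithm is unavoidable. Theorem 2 shows that no error-driven rule, the RPLA included, learns every solvable training set. Theorem 1 determines, for rational inputs, exactly when the RPLA as specified in Sect. 2 converges for all initial states. To the best of my knowledge, these results are new.

Section 2 states the learning problem and a basic estimate. The convergence and non-convergence theorems are proved in Sect. 3. Section 4 gives deterministic polynomial bounds for two kinds of image processing task.

## 2 Supervised learning of steady-state outputs

A training set is a finite list of samples, each consisting of an input image, an initial state and a bipolar desired output. The samples are regarded as disconnected parts of one network. Its $N$ cells carry a single index $i$, and its desired output is $d\in\{-1,1\}^N$.

For $y\in[-1,1]^N$, let $Y_i(y)$ be the vector of signals that multiply $w$ in the equation of cell $i$. Its entries are four sums of two neighbouring outputs, then $y_i$, four sums of two neighbouring inputs, $u_i$ and 1. It is affine in $y$, and $\|Y_i(y)\|\le R:=\sqrt{35}$. Let $e$ be the unit vector of the coefficient $a_5$, and put

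$$
v=w-Ae,\qquad \alpha=\langle v,e\rangle=a_5-A,\qquad F_i(y)=\langle v,Y_i(y)\rangle .
$$

The number $F_i(y)$ is called the *drive* of cell $i$. Equation 1 becomes

$$
\dot x_i=-A(x_i-y_i)+F_i(y). \tag{3}
$$

The symbols $\alpha^*$ and $F_i^*$ refer to a vector $v^*$. Initial weight vectors always satisfy the bipolarity condition $\alpha>0$.

**Definition 1** A vector $v$ is a *solution* if $\alpha>0$, $y(t)\to d$, and $d_iF_i(d)>0$ for all $i$.

If $y(t)\to d$, then $x(t)\to d+F(d)/A$ and $d_iF_i(d)\ge0$. The strict inequality in Definition 1 therefore says that $|x_i(\infty)|>1$.

For symmetric templates every trajectory converges to an equilibrium (Chua and Yang 1988; Forti and Tesi 2001 cover non-isolated equilibria). At an equilibrium $F_i(y)=A(x_i-y_i)$, so

$$
y_i\ne d_i\ \Longrightarrow\ d_iF_i(y)\le0. \tag{4}
$$

For $h>0$, let $[v]_h$ be obtained by adding $he$ to $v$ the least number of times, possibly zero, that makes $\alpha$ positive. Let $y$ be the steady-state output under $v(n)$, and let $D=\{i:y_i\ne d_i\}$. The RPLA with learning rate $\eta$ stops if $D$ is empty. Otherwise it sets

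$$
v(n+1)=\big[v(n)+\eta|D|\,G(y)\big]_\eta,\qquad 
G(y)=\frac{\sum_i(d_i-y_i)Y_i(y)}{\|d-y\|_1}. \tag{5}
$$

For bipolar $y$, the vector $|D|G(y)=\sum_{i\in D}d_iY_i(y)$ is the sum of the perceptron corrections of the mismatching cells. The bracket and the treatment of unsaturated outputs are conventions of the present paper, and the positive results on the RPLA refer to this version.

Since $G(y)$ is a convex combination of the vectors $d_iY_i(y)$, $i\in D$, Eq. 4 gives $\langle v(n),G(y)\rangle\le0$. In all the algorithms below, one step uses one exactly observed run of the network.

The following lemma is the classical perceptron argument (Novikoff 1962; Ridgway 1962), adapted to the bracket. In it, a *correction* is any vector $g$ with $\|g\|\le R$ and $|\langle g,e\rangle|\le1$.

**Lemma 1** (a) Let $g$ be a correction, $h>0$ and $m\ge1$. If $\langle c,e\rangle\ge h$ and $\langle c-v,g\rangle\ge hmR^2$, then

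$$
\|[v+hmg]_h-c\|^2\le\|v-c\|^2-hm\langle c-v,g\rangle .
$$

(b) Let $\alpha^*\ge0$. Consider consecutive steps $v(n+1)=[v(n)+\eta m_ng_n]_\eta$, where $1\le m_n\le\kappa$ and the corrections satisfy $\langle v(n),g_n\rangle\le0$ and $\langle v^*,g_n\rangle\ge1$. The number of these steps is at most

$$
\big(\|v(0)\|/\eta+3\sqrt\kappa\,R\|v^*\|\big)^2. \tag{6}
$$

*Proof* (a) Without the bracket, the inequality follows by expanding the square. The bracket adds $he$ only when $\alpha\le0$. Since $\langle c,e\rangle\ge h$, such an addition decreases the distance to $c$.

(b) Take $c=\eta(\kappa R^2+1)v^*+\eta e$. Then $\langle c-v(n),g_n\rangle\ge\eta\kappa R^2$. By (a), each step decreases $\|v-c\|^2$ by at least $\eta^2\kappa R^2$. If there is a step at all, then $R\|v^*\|\ge1$, so $\|c\|\le3\eta\kappa R^2\|v^*\|$. Dividing $\|v(0)-c\|^2$ by $\eta^2\kappa R^2$ and using $\kappa R^2\ge1$ gives Eq. 6. ∎

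## 3 Dynamics of the learning algorithms

### 3.1 An exact convergence condition for the RPLA

Fix finitely many pairs $(u^s,d^s)$ of inputs and desired outputs. A training set is *built on* them if each of its samples is one of these pairs together with some initial state. Pairs may be repeated.

**Theorem 1** For symmetric templates, consider the following statements.

(i) There is a $v^*$ with $\alpha^*=0$ such that, for each pair $s$ and each bipolar $y$ on its array,

$$
\sum_i(d_i^s-y_i)F_i^*(y)\ge\|d^s-y\|_1. \tag{7}
$$

(ii) On every training set built on the pairs, the RPLA stops for every $\eta>0$ and every $v(0)$.

(iii) On every training set built on the pairs, the RPLA started at $v(0)=e$ stops for some $\eta>0$.

Then (i) implies (ii), and the number of steps is bounded by Eq. 6 with $\kappa=N$. If the inputs are rational, the three statements are equivalent.

*Proof* Assume (i). Since $\alpha^*=0$, the drive $F_i^*$ does not depend on $y_i$. Both sides of Eq. 7 are thus affine in each coordinate separately, and the inequality extends from the vertices to the whole cube. Summing over the samples gives $\langle v^*,G(y)\rangle\ge1$ for all $y\ne d$. Lemma 1(b) with $m_n=|D|$ proves (ii). Clearly (ii) implies (iii).

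Now let the inputs be rational and let (i) fail. For each $s$ and each bipolar $y\ne d^s$, let $H^{s,y}$ be the vector $\sum_i(d_i^s-y_i)Y_i(y)$ with its $a_5$ entry deleted. No vector has a positive inner product with all the $H^{s,y}$, since a multiple of it would give (i). By Gordan's theorem, there are $m_{s,y}\ge0$, not all zero, with

$$
\sum_{s,y} m_{s,y}H^{s,y}=0 .
$$

The system is rational, so the $m_{s,y}$ can be chosen to be integers.

Take $m_{s,y}$ copies of pair $s$ with initial state $y$. Under $v=\alpha e$ with $\alpha>0$, all outputs keep their initial values. The error is then nonzero, but the correction in Eq. 5 is a multiple of $e$. Hence $v(n)$ remains a positive multiple of $e$ for every $\eta$, and (iii) fails. ∎

Equation 7 is a variational inequality of the type of Minty (1962). It holds, with zero feedback, whenever the desired output is a strictly linearly separable function of the local input. Such tasks are therefore learned at every learning rate, even when all 11 coefficients are adapted.

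### 3.2 A solvable problem that no error-driven rule learns

Call a rule *error-driven* if it changes $w$ only by the following operations:

- adding a nonnegative multiple of $d_iY_i(y)$, for any cell $i$ and any $y\in[-1,1]^N$;
- changing $a_5$ in any way;
- multiplying $w$ by a positive number.

This covers the RPLA with arbitrary learning rates and arbitrary selection of cells. It also covers keeping $a_5>A$ by clipping or by positive rescaling.

**Theorem 2** For symmetric templates and every initial weight vector, there is a training set of four $1\times2$ samples which has a solution, but on which no error-driven rule ever attains $y(\infty)=d$.

*Proof* Suppose first that $b_5(0)\ge0$, and take the following samples.

| Sample | $u$ | $x(0)$ | $d$ |
|---|---|---|---|
| 1 | $(0,0)$ | $(1,-0.55)$ | $(1,-1)$ |
| 2 | $(1,0)$ | $(1,-0.55)$ | $(1,1)$ |
| 3 | $(0,0)$ | $(0.45,-0.35)$ | $(1,1)$ |
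| 4 | $(1,0)$ | $(0.45,-0.35)$ | $(1,-1)$ |

In each sample the drives are

$$
F_1=\alpha y_1+a_4y_2+b_5u_1+I,\qquad F_2=\alpha y_2+a_4y_1+b_4u_1+I .
$$

*A solution exists.* Take $\alpha=2$, $a_4=1$, $b_4=0.2$, $b_5=-0.5$ and $I=0$. When $y_1=1$ we have $F_1\ge0.5$, so cell 1 never leaves this output. From then on $F_2=2y_2+1+0.2u_1$. If this drive is nonzero, it keeps its sign, does not decrease in modulus, and takes $y_2$ to that sign. In samples 1 and 2 its initial values are $-0.1$ and $0.1$, as required.

In samples 3 and 4 put $p=x_1+x_2$ and $q=x_1-x_2$. Before saturation,

$$
\dot p=3p-0.3u_1,\qquad \dot q=q-0.7u_1,\qquad p(0)=0.1,\quad q(0)=0.8 .
$$

Thus $(p,q)=(0.1\exp 3t,\ 0.8\exp t)$ in sample 3, and $(p,q)=(0.1,\ 0.7+0.1\exp t)$ in sample 4. Both coordinates are positive, so $|x_2|<x_1$. Cell 1 therefore saturates first. This happens when $p+q=2$, and then $x_2=p-1$.

In sample 4 this gives $F_2=-0.6$. In sample 3, at the time $t=\ln1.75$ we have $p>0.5$ and $p+q<2$. Hence $F_2=2p-1>0$ when cell 1 saturates. All four targets are reached, with strict drives.

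*Zero error forces $b_5<0$.* The comparison theorem of Kamke (1932) is used in the following form. Let $\phi\le\psi$ be Lipschitz vector fields, with $\phi_i$ nondecreasing in $x_j$ for $j\ne i$. A solution of $\dot x=\phi(x)$ that starts componentwise below a solution of $\dot x=\psi(x)$ stays below it.

Let any $w$ give the four desired limits. For each of the two inputs, both $(1,1)$ and $(1,-1)$ are then equilibrium outputs. Since $F_1$ is affine, $F_1\ge0$ whenever $y_1=1$. Three comparisons follow.

1. In samples 1 and 2, $y_1(t)=1$ for all $t$, so $x_2$ obeys scalar equations that differ only by $b_4$. If $b_4\le0$, then $x_2$ in sample 2 stays below $x_2$ in sample 1, contrary to the targets. Hence $b_4>0$.
2. If $a_4\le0$, the comparison theorem applies to $(-x_1,x_2)$. Then $x_2$ in sample 2 stays below $x_2$ in sample 4, contrary to the targets. Hence $a_4>0$.
3. If also $b_5\ge0$, the state in sample 3 stays below the state in sample 4, again contrary to the targets. Hence $b_5<0$.

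The $b_5$ entry of $d_iY_i(y)$ is $d_iu_i$, which is nonnegative for all eight cells. An error-driven rule therefore keeps $b_5\ge0$ and never attains zero error.

If $b_5(0)<0$, replace $u$ by $-u$. The training set is still solvable. Zero error now requires $b_5>0$, while the rule keeps $b_5<0$. ∎

### 3.3 Cascade solutions

The solution just constructed depends on a race: cell 1 has to be slowed on its way to its own target. The next definition describes solutions that do not depend on timing.

In the rest of Sect. 3 the templates may be nonsymmetric and of any size. In that case $Y_i$ lists the separately weighted signals, $e$ belongs to the self-feedback coefficient, and $R\ge1$ is a bound for $\|Y_i\|$.

**Definition 2** A vector $v^*$ with $\alpha^*>0$ is a *cascade solution* if there are a set $P$ of cells and a linear order of the remaining cells with the following properties.

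(C1) If $i\in P$, then $d_iF_i^*(y)>0$ throughout the box

$$
B=\{y\in[-1,1]^N:\ d_jy_j\ge d_jy_j(0)\text{ for all }j\in P\}.
$$

(C2) If $i\notin P$, then $d_iF_i^*(y)>0$ whenever $y$ agrees with $d$ on $P$ and on the cells preceding $i$.

Thus the cells of $P$ reach their targets together, and the others can be forced one after another. Neither $P$ nor the order is given to the learner. Lemma 2 will show that cascade solutions are indeed solutions.

For bipolar $y(0)$ the definition has an intrinsic meaning. A *delayed iteration* for $v^*$ is a bipolar sequence with $z(0)=y(0)$ and

$$
z_i(k+1)=\operatorname{sgn}F_i^*\big(z_1(\tau_{i1}(k)),\dots,z_N(\tau_{iN}(k))\big).
$$

Here $0\le\tau_{ij}(k)\le k$, $\tau_{ij}(k)\to\infty$, and a zero drive permits either sign. The next proposition is a version of the nested-box criterion for asynchronous iterations (Bertsekas 1983; Üresin and Dubois 1990).

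**Proposition 1** Let $y(0)$ be bipolar and $\alpha^*>0$. Then $v^*$ is a cascade solution if and only if every delayed iteration for $v^*$ is eventually equal to $d$.

*Proof* For a cascade solution, (C1) and induction give $z_i(k)=d_i$ for $i\in P$ and $k\ge1$. Since $\tau_{ij}(k)\to\infty$, (C2) then fixes the other cells in their order.

For the converse, let $V=\prod V_i$ be a nonempty product set of bipolar vectors. Let $T(V)$ be the product set whose $i$th factor consists of the signs permitted by $F_i^*$ on $V$. If every cell $j$ has already taken all the values in $V_j$, the delays can be chosen so that, in a round of two steps, every cell $i$ takes exactly the values in $T(V)_i$.

First base each round on all the values taken so far. These sets increase, and stabilise at some $V$ with $y(0)\in V$ and $T(V)\subset V$. After a round based on $V$, base each round on the preceding round only. This gives a delayed iteration whose later rounds produce $T(V)\supset T^2(V)\supset\cdots$. By assumption these sets are eventually $\{d\}$. Each of their factors is therefore $\{d_i\}$ or $\{-1,1\}$.

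Put $P=\{i:V_i=\{d_i\}\}$. Then $B$ is the convex hull of $V$, and $T(V)\subset V$ gives (C1). Order the other cells by the first $m$ for which $T^m(V)_i=\{d_i\}$, breaking ties arbitrarily. A vector that agrees with $d$ on $P$ and on the predecessors of $i$ lies in the convex hull of $T^{m-1}(V)$. This gives (C2). ∎

A template is *uncoupled* if its off-centre feedback coefficients are zero, and *cooperative* if they are nonnegative.

**Proposition 2** A solution $v^*$ is a cascade solution in each of the following cases:

(i) it is uncoupled;

(ii) it is cooperative, and each sample starts with all outputs $+1$ or all outputs $-1$;

(iii) it is cooperative, and $d$ is its only bipolar equilibrium output.

*Proof* (i) We claim that $d_iF_i^*(y(0))>0$ for every $i$. If $y_i(0)=d_i$, this is part of Definition 1. Otherwise, if it failed, the state could never leave the half-line $d_ix_i\le d_iy_i(0)$, and $y_i$ would not tend to $d_i$. Since $\alpha^*>0$, (C1) holds with $P$ the set of all cells.

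In (ii) and (iii), all drives are nondecreasing in $y$, and it suffices to treat one sample. Start from the vector $-\mathbf 1$, and repeatedly switch to $+1$ a cell that is at $-1$ and has positive drive. Let $\bar y$ be the final vector. By monotonicity, each switched cell has positive drive whenever the previously switched cells are at $+1$. The unswitched cells have $F_i^*(\bar y)\le0$.

(ii) By symmetry let $y(0)=-\mathbf 1$. Since $F_i^*(d)<0$ wherever $d_i=-1$, induction over the switches gives $\bar y\le d$. The set $\{x:x_i\le-1\text{ whenever }\bar y_i=-1\}$ contains $x(0)$. It is invariant, because $y\le\bar y$ on it. Hence $d\le\bar y$, and so $\bar y=d$. Take $P=\{i:d_i=-1\}$ and the order of switching. Condition (C1) holds because $y\le d$ on $B$.

(iii) The vector $\bar y$ is an equilibrium output, so $\bar y=d$. This orders the cells with $d_i=1$. The same construction from $+\mathbf 1$ orders those with $d_i=-1$. Concatenate the two orders and take $P=\emptyset$. ∎

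### 3.4 The transient perceptron learning algorithm

Consider a run of the network under a vector $v$ with $\alpha>0$. Cell $i$ *settles* if $\liminf_{t\to\infty}d_iF_i(y(t))>0$. In that case, by Eq. 3, $d_i\dot x_i$ is eventually bounded below by a positive constant whenever $d_ix_i\le1$. Hence $y_i(t)=d_i$ for all large $t$. It follows that $v$ is a solution exactly when all cells settle.

Two kinds of *fault* are recorded. Each is a pair $(i,y)$ with $d_iF_i(y)\le0$.

- *Final faults.* For each cell $i$ that does not settle, choose a limit point $y$ of $y(t)$ with $d_iF_i(y)\le0$. One exists by compactness. For symmetric templates it is the steady-state output.
- *Transient faults.* Cell $i$ *departs* if $d_iy_i(t)<d_iy_i(0)$ for some $t$. For each such cell let $t_i$ be the infimum of these times, and record $(i,y(t_i))$.

To check the inequality for a transient fault, note that $d_iy_i(t_i)=d_iy_i(0)>-1$, so $d_ix_i(t_i)\ge d_iy_i(0)$. At times arbitrarily soon after $t_i$ we have $d_ix_i<d_iy_i(0)$. Hence $x_i(t_i)=y_i(t_i)$, and

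$$
d_iF_i(y(t_i))=d_i\dot x_i(t_i)\le0. \tag{8}
$$

Correcting at the moment of departure is a continuous-time form of the early update of Collins and Roark (2004).

The faults are next rounded to a finite set. Put $\Gamma_j=\{-1,y_j(0),1\}$ and

$$
\mathcal Y=\Big\{Y_i(\bar y):\ 1\le i\le N,\ \bar y\in\textstyle\prod_j\Gamma_j\Big\}.
$$

A *rounding* of $y$ keeps each coordinate that lies in $\Gamma_j$, and moves every other coordinate to one of the two adjacent points of $\Gamma_j$. The vector $y$ is a convex combination of its roundings. Every fault $(i,y)$ therefore has a rounding $\bar y$ with $d_iF_i(\bar y)\le0$.

Choose one such rounding for each fault, by any fixed rule, and let $\mathcal C(v)$ be the set of the resulting vectors $d_iY_i(\bar y)$. Then

$$
\mathcal C(v)\subset\pm\mathcal Y,\qquad |\mathcal C(v)|\le2N,\qquad \langle v,g\rangle\le0\ \text{ for all }g\in\mathcal C(v). \tag{9}
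$$

The TPLA has a learning rate $\eta>0$ and an exploration probability $\varepsilon\in[0,1)$. It stops if all cells settle under $v(n)$. Otherwise it sets

$$
v(n+1)=[v(n)+hg]_h, \tag{10}
$$

where $h$ and $g$ are chosen by fresh independent draws as follows.

- *Ordinary step*, with probability $1-\varepsilon$. Take $h=\eta$, and draw $g$ uniformly from $\mathcal C(v(n))$.
- *Exploratory step*, with probability $\varepsilon$. Take $h=2^{-k}\eta$ with probability $2^{-k-1}$, $k=0,1,\dots$. Draw $Y$ uniformly from $\mathcal Y$, and let $\sigma$ be the sign of $\langle v(n),Y\rangle$, with $\sigma=1$ at zero. Take $g=-\sigma Y$ with probability $2/3$, and $g=\sigma Y$ otherwise.

The algorithm keeps no memory of earlier weights, is never restarted, and uses no bound on the size of a solution. For $\varepsilon=0$ it is error-driven and its learning rate is constant.

### 3.5 Convergence

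**Theorem 3** Let $\eta>0$ and the initial weight vector be arbitrary. The TPLA stops at a solution with probability one, and its expected number of steps is finite, in each of the following cases:

(a) $\varepsilon=0$ and a cascade solution exists;

(b) $0<\varepsilon<1$ and a solution exists.

In case (a), suppose also that the templates are $3\times3$ and that all inputs and initial outputs lie in $\{-1,0,1\}$. Then the expected number of steps is bounded by a function of $\|v(0)\|/\eta$ alone, whatever the task, the number of samples and their size.

Two lemmas are needed. The first shows that, although some faults may suggest wrong corrections, at least one suggests a right one.

**Lemma 2** Let $v^*$ be a cascade solution. If $v$ has $\alpha>0$ and is not a solution, then $\langle v^*,g\rangle>0$ for some $g\in\mathcal C(v)$.

*Proof* Since $y_j(0)\in\Gamma_j$, every rounding of a point of $B$ lies in $B$. Consider the run under $v$.

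If some cell of $P$ departs, choose such a cell $i$ with the least $t_i$. Then $y(t_i)\in B$, and (C1) applies to the rounding of its transient fault.

Otherwise the output trajectory and its limit points lie in $B$. If some cell of $P$ does not settle, (C1) applies to the rounding of its final fault.

In the remaining case, let $i$ be the first cell in the order that does not settle. Every limit point agrees with $d$ on $P$ and on the predecessors of $i$, and so do its roundings. Thus (C2) applies to the rounding of the final fault of $i$. ∎

Taking $v=v^*$ and comparing with Eq. 9 shows that every cascade solution is a solution.

**Lemma 3** For every solution $v^*$ there is a $\gamma>0$ with the following property. If $v$ has $\alpha>0$ and is not a solution, then $\langle v^*-v,g\rangle>\gamma$ for some $g\in\pm\mathcal Y$.

*Proof* Under $v^*$ there is a time $t_0$ at which $d_ix_i(t_0)>1$ for all $i$. Suppose that $|\langle v-v^*,Y\rangle|\le\gamma$ for all $Y\in\mathcal Y$. Then $|F_i-F_i^*|\le\gamma$ at all bipolar vectors, and hence on the whole cube. If $\gamma$ is small enough, Gronwall's inequality gives $d_ix_i(t_0)>1$ under every such $v$.

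Take also $\gamma<\min_id_iF_i^*(d)$. Then $d_iF_i(d)>0$ for all $i$, so the region $\{x:d_ix_i\ge1\text{ for all }i\}$ is invariant under $v$. Hence $v$ is a solution. ∎

*Proof of Theorem 3* Case (a). The boundedness theorem of Block and Levin (1970) states the following. For every finite set $Z$ of vectors there is a constant $K$ such that every sequence with

$$
r_{n+1}=r_n+g_n,\qquad g_n\in Z,\qquad \langle r_n,g_n\rangle\le0
$$

satisfies $\|r_n\|\le\|r_0\|+K$. The idea of combining this theorem with random selection is that of the pocket algorithm (Gallant 1990).

Apply the theorem to $v/\eta$ with $Z=\pm\mathcal Y\cup\{e\}$, counting each addition made by the bracket as a separate step. Its hypothesis holds by Eq. 9, and because $e$ is added only when $\langle v,e\rangle\le0$. Thus $\|v(n)\|/\eta\le\|v(0)\|/\eta+K$ on every run.

Scale the cascade solution $v^*$ so that all its positive inner products with elements of $Z$ are at least 1. Call a step *good* if $\langle v^*,g\rangle\ge1$. By Lemma 2, whatever the past, each step is good with probability at least $\pi=1/|Z|$. Let $M$ be the least integer exceeding

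$$
\big(\|v(0)\|/\eta+K+3R\|v^*\|\big)^2 .
$$

By Lemma 1(b) with $\kappa=1$, there can never be $M$ consecutive good steps. At any time, therefore, the conditional probability of stopping within the next $M$ steps is at least $\pi^M$. The expected number of steps is at most $M\pi^{-M}$.

For the last assertion of the theorem, use instead $Z=\{-2,\dots,2\}^{p}$, where $p$ is 11 for symmetric templates and 19 otherwise. This set contains $\pm\mathcal Y\cup\{e\}$, and $K$ and $\pi$ become absolute constants. In applying Lemma 1(b), $v^*$ may be replaced by any vector whose inner product is at least 1 with every element of $\{g\in Z:\langle v^*,g\rangle>0\}$, a set that contains $e$. Only finitely many such subsets of $Z$ exist. Fixing one vector for each of them bounds $\|v^*\|$ by an absolute constant.

Case (b). A drift argument (Foster 1953) first shows that the weights keep returning to a fixed ball. Since $\alpha>0$ before a step and $|\langle g,e\rangle|\le1$, the bracket in Eq. 10 adds $he$ at most once. Hence

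$$
\|v(n+1)\|^2\le\|v(n)\|^2+2h\langle v(n),g\rangle+\eta^2(R^2+1).
$$

In an ordinary step the middle term is nonpositive. Let $\nu(v)$ be the mean of $|\langle v,Y\rangle|$ over $\mathcal Y$. In an exploratory step, $h$ has mean $2\eta/3$, and $\langle v,g\rangle$ independently has mean $-\nu(v)/3$. Therefore

$$
\mathbb E\big[\|v(n+1)\|^2\mid v(n)=v\big]\le\|v\|^2-\tfrac49\varepsilon\eta\,\nu(v)+\eta^2(R^2+1). \tag{11}
$$

Let $L$ be the span of $\mathcal Y$. It contains $e$, since changing only $y_i$ from $-1$ to $1$ changes $Y_i$ by $2e$. The iterates thus stay in $v(0)+L$. The function $\nu$ is a norm on $L$ and depends only on the orthogonal projection onto $L$. So there is a radius $\rho$ such that the right side of Eq. 11 is at most $\|v\|^2-1$ at every iterate with $\|v\|>\rho$. By optional stopping, the expected time needed from $v$ to stop or to enter the ball $\|v\|\le\rho$ is at most $\|v\|^2$.

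Now let $v^*$ be a solution and take $\gamma$ from Lemma 3. Fix $k$ such that $h=2^{-k}\eta\le\min\{\alpha^*,\gamma/R^2\}$. At each step, the probability of using this $h$ together with a $g$ satisfying $\langle v^*-v(n),g\rangle>\gamma$ is at least

$$
\pi=\frac{\varepsilon\,2^{-k-1}}{3|\mathcal Y|}.
$$

By Lemma 1(a) with $c=v^*$ and $m=1$, such a step decreases $\|v-v^*\|^2$ by at least $h\gamma$. Choose an integer $M>(\rho+\|v^*\|)^2/(h\gamma)$. From any point of the ball, the algorithm stops within $M$ steps with probability at least $\pi^M$. If it does not stop, its norm after these steps is at most $\rho+M\eta(R+1)$. Adding up the attempts and the return times bounds the expected number of steps by

$$
\|v(0)\|^2+\pi^{-M}\Big(M+\big(\rho+M\eta(R+1)\big)^2\Big). \qquad ∎
$$

*Remark 1* If the exploratory steps also use the constant size $h=\eta$, the same proof gives case (b) for $\eta\le\min\{\alpha^*,\gamma/R^2\}$. For the modified algorithm, and with probability one, this is the statement of Güzeliş et al. (1999) with no additional conditions.

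*Remark 2* The exploratory steps are blind, and the bound in case (b) is very large. Since the solution set is open, a plain random search would also find it eventually. The content of case (b) is that an arbitrarily small share of exploration suffices, whatever the ordinary steps do in between. By Theorem 2, this share cannot be zero in general. In case (a), every step is an error correction.

*Remark 3* Randomness in case (a) can be exchanged for memory. Give each non-solution $v$ the children $[v+\eta g]_\eta$, $g\in\mathcal C(v)$, of which there are at most $2N$. Scale $v^*$ so that the quantities in (C1) and (C2) are at least 1. By Lemma 1(b) and the proof of Lemma 2, breadth-first search finds a solution at a depth bounded by Eq. 6 with $\kappa=1$.

## 4 Learning image processing tasks

For some tasks the right correction can be identified without any search. Let the templates again be symmetric. The *early RPLA* stops if $y(\infty)=d$. Otherwise it sets $v(n+1)=[v(n)+\eta g]_\eta$, where

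$$
g=\begin{cases}
d_iY_i(y(t_i)) & \text{if some cell departs, and } i \text{ has the least } t_i,\\
G(y(\infty)) & \text{if no cell departs.}
\end{cases}
$$

Put $B_0=\{y\in[-1,1]^N:d_iy_i\ge d_iy_i(0)\text{ for all }i\}$.

**Theorem 4** Suppose that a vector $v^*$ with $\alpha^*\ge0$ satisfies, for all $y\in B_0$,

$$
d_iF_i^*(y)\ge1\quad\text{for every } i \text{ with } y_i(0)\ne-d_i, \tag{12}
$$

$$
\sum_i(d_i-y_i)F_i^*(y)\ge\|d-y\|_1. \tag{13}
$$

Then, for every $\eta>0$ and every initial weight vector, the early RPLA attains $y(\infty)=d$ within $(\|v(0)\|/\eta+3R\|v^*\|)^2$ steps.

*Proof* Equations 4 and 8 give $\langle v(n),g\rangle\le0$. A departing cell has $y_i(0)\ne-d_i$, and at the earliest departure the output lies in $B_0$. In this case Eq. 12 gives $\langle v^*,g\rangle\ge1$. If no cell departs, then $y(\infty)\in B_0$, and Eq. 13 gives the same inequality. Apply Lemma 1(b) with $\kappa=1$. ∎

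### 4.1 Tasks without propagation

Equations 12–13 hold after scaling whenever there is a cascade solution with $P$ the set of all cells. By the proof of Proposition 2(i), this covers every task with an uncoupled solution, including tasks whose output depends on the initial state.

It also covers tasks on which the RPLA fails. Take two $1\times4$ samples with

$$
u=0,\qquad x(0)=\pm(1,-\tfrac14,-\tfrac14,1),\qquad d=\pm(1,1,1,1).
$$

The vector with $a_4=\alpha=2$ and all other entries zero has $d_iF_i\ge1$ on $B_0$, so the early RPLA converges. Under $v=\alpha e$, however, the steady-state outputs are $\pm(1,-1,-1,1)$. The neighbour sums of the mismatching cells vanish, and their threshold corrections cancel. The RPLA started at $e$ therefore changes only $a_5$, and fails for every learning rate.

### 4.2 Hole filling

Hole filling (Matsumoto et al. 1990) requires propagation across the image. The input is $+1$ at black pixels and $-1$ at white pixels, and all initial states are $+1$. The desired output is $-1$ exactly at the white pixels that are joined to the border by a path of horizontally or vertically adjacent white pixels.

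**Corollary 1** Consider any training set for hole filling whose images have at most $\ell$ pixels each. For every $\eta>0$ and every initial weight vector, the early RPLA, adapting all 11 coefficients, attains $y(\infty)=d$ within

$$
\big(\|v(0)\|/\eta+195\,\ell\big)^2
$$

steps, whatever the number of images.

*Proof* Put $\delta=1/(2\ell)$. Let $v^\circ$ have $a_2=a_4=1$, $b_5=5$, $I=1+\delta$, and all other entries zero, including $\alpha$. Its drives are

$$
F_i^\circ(y)=\sum_{j\sim i}y_j+5u_i+1+\delta,
$$

where $j\sim i$ denotes a horizontal or vertical neighbour. It will be shown that $v^*=v^\circ/\delta$ satisfies Eqs. 12–13.

Equation 12 concerns the cells with $d_i=1$, all of which have $y_i=1$ on $B_0$. A black cell has $F_i^\circ\ge2+\delta$. A white cell with $d_i=1$ is not on the border, and its four neighbours also have desired output 1. Hence $F_i^\circ=\delta$ for such a cell.

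Both sides of Eq. 13 are affine in each coordinate separately, so it suffices to check the vertices of $B_0$, one image at a time. Let $S$ be the set of cells of the image with $d_i=-1$ and $y_i=1$. Nothing is to be proved if $S$ is empty. Otherwise follow a white path from a cell of $S$ to the border. The last cell of $S$ on this path either lies on the border or has a neighbour with output $-1$. For this cell $4-\sum_{j\sim i}y_j\ge1$, and for all other cells this quantity is nonnegative. Therefore, on this image,

$$
\sum_i(d_i-y_i)F_i^\circ(y)=2\sum_{i\in S}\Big(4-\sum_{j\sim i}y_j-\delta\Big)\ge2(1-\delta|S|)\ge2\delta|S|=\delta\|d-y\|_1 .
$$

Finally $\|v^\circ\|^2<30$, so $3R\|v^*\|<6\sqrt{1050}\,\ell<195\,\ell$. Theorem 4 applies. ∎

## 5 Conclusion

The existence of a solution does not guarantee convergence of the RPLA or of any other error-driven rule. Once transient errors are also corrected and one correction is drawn at random, the existence of a cascade solution guarantees convergence with probability one at every constant learning rate. With exploratory steps, the existence of any strictly saturated solution is enough.

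Polynomial bounds have been obtained only under the hypotheses of Theorems 1 and 4. The bounds in Theorem 3, including the one that is uniform over binary tasks, are too large to predict practical running times. It is not claimed that a cascade solution is necessary for an error-driven rule to succeed.
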